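\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Velocity-Level Convergence Proof for Adaptive Zero Reaction Motion Control of Free-Floating Space Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xu, Wang, Zhang and Yang that their adaptive zero reaction controller regulates the spacecraft attitude and drives the end-effector position and velocity errors to zero, despite uncertain kinematics, dynamics and initial momenta. The conditions are those on which the original proof relies: revolute joints, an ideal joint velocity servo, a uniformly positive definite inertia estimate, and uniformly full row rank of the two matrices that the controller pseudo-inverts. The desired velocity need only be bounded and uniformly continuous. The proof consists of one Lyapunov inequality and one compactness argument. It never differentiates the control law and involves no acceleration. An example shows that the rank condition, whose uniformity was left implicit in the original paper, cannot be taken merely pointwise in time.
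\end{abstract}

\section{Introduction}

A manipulator that services a satellite or captures debris often works with the thrusters of its own spacecraft switched off. In such a free-floating space manipulator (FFSM), moving the arm generally turns the spacecraft, whose antennas have to remain pointed. The joints must therefore steer the end-effector and hold the attitude at the same time, often with a poorly known payload.

Nenchev, Umetani and Yoshida showed how a redundant arm can perform both tasks when the model is known \cite{Nenchev}. Their approach, now called the reaction null-space (RNS) method, was tested in orbit on ETS-VII \cite{Yoshida}. Nguyen-Huynh and Sharf proposed an adaptive reactionless scheme for uncertain dynamics \cite{Nguyen}. Xu, Wang, Zhang and Yang \cite{Xu} then obtained error equations that are linear in the unknown kinematic parameters, dynamic parameters and initial momenta. Their main result \cite[Theorem 2]{Xu} is that the resulting controller achieves both attitude regulation and end-effector tracking.

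That controller acts at the velocity level, but its analysis in \cite{Xu} passes through the acceleration level. After a chain of $\mathcal L_2$ and $\mathcal L_\infty$ estimates, the control law is differentiated and the second-order equations of motion are invoked. This bounds the accelerations of the joints, the spacecraft and the end-effector, and hence the derivatives of two prediction errors. A Barbalat-type lemma is applied to each prediction error, and separate results on two sliding variables then yield the theorem. Wang's analysis of fixed-base robots \cite{Wang} uses a quasi-Lyapunov function, but it too reaches velocity convergence by bounding accelerations. We know of no other proof of the theorem of \cite{Xu}.

In this study, we prove the theorem from two observations. First, one nonnegative function dissipates the squares of all four errors in the theorem, the two velocity errors included. No result on sliding variables or stable filters is then needed. Second, under velocity control these four errors are continuous functions of the state and the desired velocity, which together remain in a compact set. This replaces the whole acceleration-level analysis. As in \cite{Xu}, the joints are revolute, the velocity servo is ideal, and nondegeneracy of the estimated matrices is assumed. We state this nondegeneracy uniformly in time. That is how \cite{Xu} uses it, and we show that the theorem would be false if the rank condition were only pointwise.

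The controller and the two error identities below are due to \cite{Xu}, and the pieces of the Lyapunov function are classical. The parameter terms belong to the gradient estimator \cite{Slotine}, and the quaternion term to passivity-based attitude control \cite{Egeland}. Adding a position term in order to replace an input--output argument is an idea of Spong, Ortega and Kelly \cite{Spong}. The last step is Barbalat's argument (see \cite{Farkas}), used as in the proof of the LaSalle--Yoshizawa theorem \cite{Krstic}. Our contribution is to combine these so that the analysis stays at the velocity level. No stability theorem is quoted.

Section II recalls the model, and Section III states the controller and gives the proof. Section IV contains the example on the rank condition, which the proof does not use. Section V concludes.

\section{PRELIMINARIES}

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $E$ is an identity matrix. The model is that of \cite{Xu}, in lighter notation.

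\subsection{Dynamics of FFSMs}

Let $R_b\in\mathrm{SO}(3)$ be the spacecraft attitude, $\omega$ its angular velocity in the spacecraft frame, and $\phi$ the vector of the $n$ joint angles. The angular momentum keeps its initial value $p_0$, so that
\begin{equation}\label{eq:mom}
Y_d\theta_d := A\omega+B\dot\phi-p_0=0,\qquad A=R_bH_b,\quad B=R_bH_{bm}.
\end{equation}
Here $H_b$ is the positive definite inertia matrix associated with the spacecraft, and $H_{bm}$ is the coupling inertia matrix. The expression $A\omega+B\dot\phi-p_0$ is linear in a constant unknown vector $\theta_d$, which consists of the dynamic parameters and $p_0$. This defines the regressor $Y_d$.

\subsection{Kinematics of FFSMs}

The end-effector coordinate $x\in\mathbb R^m$ satisfies
\begin{equation}\label{eq:kin}
\dot x=J_b\omega+J_m\dot\phi+v_0=:Y_k\theta_k ,
\end{equation}
where $v_0$ is the constant drift due to the linear momentum. The constant unknown vector $\theta_k$ consists of the kinematic parameters and $v_0$.

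Let $R_{bd}$ be the constant desired attitude. Let $q=(\eta,\epsilon)$ be a unit quaternion of $R_{bd}^TR_b$, chosen continuously in time, with scalar part $\eta$. With $S(\epsilon)$ the cross-product matrix,
\begin{equation}\label{eq:quat}
\dot\eta=-\tfrac12\epsilon^T\omega,\qquad
\dot\epsilon=\tfrac12\big(\eta E+S(\epsilon)\big)\omega,\qquad
R_{bd}^TR_b=E+2\eta S(\epsilon)+2S(\epsilon)^2 .
\end{equation}

We take the joint angles modulo $2\pi$, so the configuration $(q,\phi)$ lies in a compact space. The matrices $A,B,J_b,J_m$ depend continuously on the configuration and the parameters. The regressors depend continuously on $(q,\phi,\omega,\dot\phi)$.

\subsection{Reaction null-space}

For a matrix $M$ of full row rank, $M^+=M^T(MM^T)^{-1}$ depends continuously on $M$ and satisfies $MM^+=E$. The reaction null-space is the kernel of $B$. A hat denotes evaluation at the parameter estimates $\hat\theta_d,\hat\theta_k$. Thus $\hat T=E-\hat B^+\hat B$ projects onto the estimated reaction null-space, and $\hat B\hat T=0$.

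\section{CONVERGENCE OF ADAPTIVE ZERO REACTION CONTROL}

\subsection{Problem Formulation}

Let $x_d$ be the desired trajectory and $e=x-x_d$. The control law of \cite{Xu} is
\begin{align}
\dot\phi_r^*&=u+\hat T\zeta,\qquad u=\hat B^+(\hat p_0+\lambda\hat A\epsilon),\label{eq:law}\\
\zeta&=(\hat J_m\hat T)^+(\dot x_d-\Lambda e-\hat v_0-\hat J_mu),\label{eq:zeta}
\end{align}
and its adaptation laws are
\begin{align}
\dot{\hat\theta}_d&=-\Gamma_dY_d^Ty_1,
& y_1&=\hat A(\omega+\lambda\epsilon)+\hat B(\dot\phi-\dot\phi_r^*),\label{eq:ad}\\
\dot{\hat\theta}_k&=-\Gamma_kY_k^Ty_2,
& y_2&=\hat J_b\omega-(\dot e+\Lambda e)+\hat J_m(\dot\phi-\dot\phi_r^*).\label{eq:ak}
\end{align}
The gains are constant, with $\lambda>0$ and $\Lambda,\Gamma_d,\Gamma_k$ symmetric positive definite. We consider a closed-loop motion on $[0,\infty)$ with the following properties.
\begin{itemize}
\item[A1)] The velocity servo is ideal: $\dot\phi\equiv\dot\phi_r^*$.
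\item[A2)] $\dot x_d$ is bounded and uniformly continuous.
\item[A3)] $\hat H_b\ge hE$ for a constant $h>0$.
\item[A4)] $MM^T\ge\sigma E$ for $M=\hat B$ and for $M=\hat J_m\hat T$, with a constant $\sigma>0$.
\end{itemize}
The goal is to show that $\omega$, $\epsilon$, $e$ and $\dot e$ tend to zero.

\emph{REMARK} 1. A1 and A3 are assumed in \cite{Xu}. A2 is weaker than the boundedness of $x_d,\dot x_d,\ddot x_d$ required there. In place of A4, \cite{Xu} says ``full row rank'' and deduces that $\dot\phi_r^*$ is bounded. That step treats the two pseudoinverses as bounded, which is exactly A4. Section IV shows that the uniform reading is needed.

\subsection{Analysis Considering the Spacecraft Attitude Regulation}

For $i\in\{d,k\}$, put $\tilde\theta_i=\hat\theta_i-\theta_i$ and $P_i=\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i$.

By A1 and \eqref{eq:law}, $\hat B\dot\phi=\hat p_0+\lambda\hat A\epsilon$. Since $Y_d\theta_d=0$, it follows that
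\[
Y_d\tilde\theta_d=\hat A\omega+\hat B\dot\phi-\hat p_0=\hat A(\omega+\lambda\epsilon)=y_1 .
\]
Hence $\dot P_d=-2|y_1|^2\le-2h^2|\omega+\lambda\epsilon|^2$, by \eqref{eq:ad}, A3 and $\hat A=R_b\hat H_b$. In view of \eqref{eq:quat}, the nonnegative function $V_b=P_d/(2h^2)+4\lambda(1-\eta)$ satisfies
\begin{equation}\label{eq:Vb}
\dot V_b\le-|\omega+\lambda\epsilon|^2+2\lambda\epsilon^T\omega=-|\omega|^2-\lambda^2|\epsilon|^2 .
\end{equation}

\subsection{Analysis Considering Both Attitude Regulation and End-effector Tracking}

By A1, \eqref{eq:law} and \eqref{eq:zeta}, $\hat J_m\dot\phi=\dot x_d-\Lambda e-\hat v_0$. Since $Y_k\theta_k=\dot x$, it follows that
\[
Y_k\tilde\theta_k=\hat J_b\omega+\hat J_m\dot\phi+\hat v_0-\dot x=\hat J_b\omega-(\dot e+\Lambda e)=y_2 .
\]
Hence $\dot P_k=-2|y_2|^2$ by \eqref{eq:ak}. In particular $\hat\theta_k$ is bounded, so $|\hat J_b|\le c$ for a constant $c$. Therefore $|\dot e+\Lambda e|^2\le2|y_2|^2+2c^2|\omega|^2$, and expanding the left side gives
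\[
\frac{d}{dt}\big(P_k+e^T\Lambda e\big)\le2c^2|\omega|^2-|\dot e|^2-|\Lambda e|^2 .
\]
Adding $1+2c^2$ times \eqref{eq:Vb}, we find that $V=(1+2c^2)V_b+P_k+e^T\Lambda e\ge0$ satisfies
\begin{equation}\label{eq:V}
\dot V\le-W,\qquad W=|\omega|^2+\lambda^2|\epsilon|^2+|\dot e|^2+|\Lambda e|^2 .
\end{equation}

It remains to show that $W\to0$. Let $z=(q,\phi,e,\hat\theta_d,\hat\theta_k)$, and let $K$ be the closure of $\{(z(t),\dot x_d(t)):t\ge0\}$. By A2 and $V\le V(0)$, the set $K$ is compact. The bounds in A4 extend to $K$ by continuity, first for $\hat B$ and then for $\hat J_m\hat T$. So \eqref{eq:law} and \eqref{eq:zeta} express $\dot\phi$ as a continuous function of $(z,\dot x_d)\in K$. The same then holds for $\omega=A^{-1}(p_0-B\dot\phi)$, for $\dot e$ by \eqref{eq:kin}, and for the rest of $\dot z$ by \eqref{eq:quat}, \eqref{eq:ad} and \eqref{eq:ak}. Thus
\[
\dot z=F(z,\dot x_d),\qquad W=G(z,\dot x_d),
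\]
with $F$ and $G$ continuous on the compact set $K$. Since $F$ is bounded, $z$ is Lipschitz in time. Since $G$ and $\dot x_d$ are uniformly continuous, $W$ is uniformly continuous in time.

Suppose that $W\ge2\delta>0$ at arbitrarily large times. Then $W\ge\delta$ on infinitely many disjoint intervals of a fixed length $\tau>0$. By \eqref{eq:V}, the nonincreasing function $V$ loses at least $\delta\tau$ on each of them, which contradicts $V\ge0$. Hence $W\to0$. Finally, $\epsilon\to0$ gives $R_b\to R_{bd}$ by \eqref{eq:quat}.

This completes the proof of the main theorem of \cite{Xu}, in the following form.

\begin{theorem}
Under A1--A4, and for any choice of the gains, the control law \eqref{eq:law}, \eqref{eq:zeta} with the adaptation laws \eqref{eq:ad}, \eqref{eq:ak} yields
\[
\omega\to0,\qquad R_b\to R_{bd},\qquad x-x_d\to0,\qquad \dot x-\dot x_d\to0\qquad\text{as }t\to\infty .
\]
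\end{theorem}

\emph{REMARK} 2. The attitude-only result \cite[Theorem 1]{Xu} follows in the same way. Let $\zeta$ in \eqref{eq:law} be any bounded, uniformly continuous signal (in \cite{Xu}, $\zeta$ and $\dot\zeta$ are bounded). Assume A1, A3 and the part of A4 on $\hat B$. Apply the compactness argument to \eqref{eq:Vb}, with $z=(q,\phi,\hat\theta_d)$ and with $\zeta$ in place of $\dot x_d$. It gives $\omega\to0$ and $R_b\to R_{bd}$.

\emph{REMARK} 3. It matters that A2 allows unbounded $x_d$. If $x$ is the Cartesian position of the end-effector, then $v_0$ is the velocity of the center of mass, and $x-v_0t$ is bounded because the arm has finite reach. For $v_0\ne0$, only a trajectory that drifts with the system can be tracked for all time.

\section{AN EXAMPLE ON THE RANK CONDITION}

We exhibit a motion for which A1 and A3 hold, $x_d,\dot x_d,\ddot x_d$ are bounded, and $\hat B$ and $\hat J_m\hat T$ have full row rank at every instant, yet $\dot e\not\to0$. Like the simulation in \cite{Xu}, the example is planar, so $\omega$ and $\epsilon$ are scalars.

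The spacecraft carries two coaxial rotors, and all three bodies have unit inertia. Thus $A=3$ and $B=[1\ \ 1]$. Let $x$ be the signed arc length traveled by a point at radius $a$ on the second rotor, modeled as $\dot x=a(\omega+\dot\phi_2)+v_0$. The true values are $a=1$ and $p_0=v_0=0$, and all gains are identities.

We seek a motion with $\hat\theta_d=\theta_d$, $\omega=\epsilon=0$ and $\dot\phi=[-w\ \ w]^T$. Then $\hat J_m\hat T=\frac{\hat a}{2}[-1\ \ 1]$. As long as $\hat a\ne0$, the closed-loop equations reduce to
\begin{equation}\label{eq:ex}
\dot x=w,\qquad \hat aw=\dot x_d-e-\hat v_0,\qquad
\dot{\hat a}=w(\dot e+e),\qquad \dot{\hat v}_0=\dot e+e .
\end{equation}
Choose a smooth function $b\not\equiv0$ supported in $[0,1]$, and set
\[
g(t)=\sum_{j\ge1}2^{-j}\,b\big(2^j(t-j)\big),\qquad
\rho(t)=\Big(1+2\int_t^\infty\dot g(s)^2\,ds-g(t)^2\Big)^{1/2}.
\]
Each pulse of $g$ lasts at most $1/2$, so $g(t)^2\le\frac12\int_t^\infty\dot g^2$ by the Cauchy--Schwarz inequality. The integral is finite and positive, and hence $\rho>1$. Let $e$ solve $\dot e+e=\dot g$ with $e(0)=0$, and define
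\[
\hat a=1-\rho,\qquad \hat v_0=g,\qquad w=\frac{g+\dot g}{\rho},\qquad
x(t)=\int_0^tw(s)\,ds,\qquad x_d=x-e .
\]
Then $\dot\rho=-w\dot g$ and $\dot x_d-e-\hat v_0=w-\dot g-g=\hat aw$, so \eqref{eq:ex} holds. Also $\hat a<0$ at all times, so both ranks are always full.

The functions $g$ and $\dot g$ are bounded and integrable. Hence $w$ is bounded and integrable, $e\to0$, and $\dot e$ and $\dot{\hat a}$ are bounded. On $[j,j+1]$ we have $\hat a=O(2^{-j})$ and $\dot w=O(2^j)$. It follows that
\[
x_d,\qquad \dot x_d=\hat aw+e+g,\qquad \ddot x_d=\dot{\hat a}w+\hat a\dot w+\dot e+\dot g
\]
are all bounded. However, $|\dot g|$ reaches $\max|b'|>0$ in every pulse, so $\dot e=\dot g-e$ does not tend to zero.

\section{Conclusion}

For an FFSM with revolute joints and under A1--A4, the convergence of the adaptive zero reaction controller follows from the inequality $\dot V\le-W$ and the continuity of the closed-loop equations on a compact set. The only dynamic law needed is conservation of momentum. As in \cite{Xu}, the conditions A3 and A4 on the estimates remain hypotheses, and enforcing them by design is a separate problem.

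\begin{thebibliography}{10}

\bibitem{Nenchev}
D. Nenchev, Y. Umetani, and K. Yoshida, ``Analysis of a redundant free-flying spacecraft/manipulator system,'' \emph{IEEE Trans. Robot. Autom.}, vol. 8, no. 1, pp. 1--6, 1992.

\bibitem{Yoshida}
K. Yoshida, K. Hashizume, and S. Abiko, ``Zero reaction maneuver: Flight validation with ETS-VII space robot and extension to kinematically redundant arm,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2001.

\bibitem{Nguyen}
T. C. Nguyen-Huynh and I. Sharf, ``Adaptive reactionless motion and parameter identification in postcapture of space debris,'' \emph{J. Guid. Control Dyn.}, vol. 36, no. 2, pp. 404--414, 2013.

\bibitem{Xu}
S. Xu, H. Wang, D. Zhang, and B. Yang, ``Adaptive zero reaction motion control for free-floating space manipulators,'' arXiv:1402.5586, 2014.

\bibitem{Wang}
H. Wang, ``Adaptive control of robot manipulators with uncertain kinematics and dynamics,'' arXiv:1403.5204, 2014.

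\bibitem{Slotine}
J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Englewood Cliffs, NJ: Prentice-Hall, 1991.

\bibitem{Egeland}
O. Egeland and J.-M. Godhavn, ``Passivity-based adaptive attitude control of a rigid spacecraft,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 4, pp. 842--846, 1994.

\bibitem{Spong}
M. W. Spong, R. Ortega, and R. Kelly, ``Comments on `Adaptive manipulator control: A case study','' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 6, pp. 761--762, 1990.

\bibitem{Farkas}
B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' arXiv:1411.1611, 2014.

\bibitem{Krstic}
M. Krsti\'c, I. Kanellakopoulos, and P. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.

\end{thebibliography}

\end{document}
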